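# Exact uncensoring in general censoring models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that censoring by a random set with unknown distribution can be undone exactly. A sequential procedure turns the censored observations into an iid sequence with the law of the uncensored variable. It uses no model, no smoothness and no tuning parameter. For random closed sets and for unions of intervals it needs $(1+o(1))m/b$ observations for $m$ outputs, where $b>0$ is the infimum of the probability of an exact observation. This is optimal even among procedures that know the censoring law. For arbitrary measurable random sets, a second procedure works whenever almost every value can be observed. Its cost is of order $m^2$ under a moment condition, and this order cannot be improved. The proofs rest on a Poisson representation of the rejected draws in an imputation scheme and on a factorization of Wiener–Hopf type.

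**Keywords:** censoring model, random set, coarsening at random, perfect simulation, comparison of experiments

## 1 Introduction

Döhler and Rüschendorf (2002) study a survival time $T$ that is recorded only if it avoids an independent random set $Z$. Otherwise $Z$ is recorded in its place. They prove consistency of sieved ML-estimators in a Kullback–Leibler distance between laws of the censored data. They also point out that, beyond right censoring, it is difficult to disentangle the censoring from the law of $T$. In this paper we disentangle the two at the level of the data, by converting the censored sample into an uncensored one.

We work in a somewhat larger model. Let $T$ have law $F$ on a standard Borel space $\mathcal T$. Let $\mathcal Z$ be a standard Borel space whose elements stand for subsets of $\mathcal T$, with $\{(t,z):t\in z\}$ measurable. Let $G$ be a finite measure on $\mathcal Z$ such that
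$$\pi(t):=1-G\{z:t\in z\}\ge0\qquad\text{for all }t .$$
Given $T=t$, the observation $Y$ is the point $t$ with probability $\pi(t)$, and it is a set in $dz$ with probability $1_z(t)G(dz)$. Thus
$$P(Y\in dt)=\pi(t)F(dt),\qquad P(Y\in dz)=F(z)G(dz).\tag{1.1}$$
Both $F$ and $G$ are unknown. Sets with $F(z)=0$ are never observed, so we delete them from $G$ and assume throughout that $F(z)>0$ for $G$-a.e. $z$. All measures are completed. Put
$$M=G(\mathcal Z),\qquad b=\inf_{t\in\mathcal T}\pi(t).$$

Model (1.1) is a form of coarsening at random (Heitjan and Rubin (1991)). It contains the following cases.

- Censoring by one independent random set is the case $M\le1$. This includes right, left and middle censoring.
- Double censoring has $M\le2$. If a random part of the time axis is monitored and the rest is cut into inspection intervals, then $M$ is at most the expected number of intervals.
- Every missing at random mechanism for categorical data is of the form (1.1).
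- Let $X$ be any covariate, and let the law of $Z$ depend on $X$ through finitely many known strata $\mathcal X_l$. Then (1.1) applies to the pair $(T,X)$, with censoring sets $z\times\mathcal X_l$.

A *procedure* reads iid observations $Y_1,Y_2,\dots$ and may use independent random numbers. It delivers its $m$-th output $T_m^*$ after reading $N_m$ observations, where $N_m$ is a stopping time. We call it *exact* at $(F,G)$ if all $N_m$ are a.s. finite and $T_1^*,T_2^*,\dots$ are iid with law $F$.

If $G$ is known, one can keep an exact observation $t$ with probability $b/\pi(t)$. This costs $1/b$ observations per output. If $G$ is unknown, an estimate of $\pi$ destroys exactness. Moreover, $G$ is seen only through the biased measure $F(z)G(dz)$, and the bias depends on the law we want to sample. Our main result is that exactness can nevertheless be achieved at the same asymptotic cost $1/b$.

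Earlier statistical work on these models is mainly concerned with estimators. Self-consistency goes back to Efron (1967) and Turnbull (1976). Asymptotic results are given by Gu and Zhang (1993) for double censoring, by Jammalamadaka and Mangalam (2003) for middle censoring, and by van der Laan and Gill (1999) for missing data models with complete observations. Under right censoring a censored subject can be replaced by one still at risk, which is Efron's redistribution to the right. General sets are not nested, and there are no observable risk sets.

The closest reductions we know of concern finite sets of outcomes. Fotakis, Kalavasis, Kontonis, and Tzamos (2021) approximate expectations from coarse labels. Fotakis, Kalavasis, and Tzamos (2022) generate exact samples from a different kind of data, namely draws conditioned on random subsets. In both papers the sample bound grows polynomially with the number of outcomes. The sampling correctors of Canonne, Gouleakis, and Rubinfeld (2018) are approximate and use structural assumptions on the law.

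Several of our tools come from exact simulation with an unknown source (Keane and O'Brien (1994)). Peres (1992) reaches an optimal rate by reusing discarded randomness, and Mossel and Peres (2005) use a stack. The way we pass from finite to infinite recursion depth is standard in perfect simulation (Propp and Wilson (1996), Huber (2016)). Exploring a Poisson process under a rising profile is related to the soft local times of Popov and Teixeira (2015).

Section 2 contains the procedure and the main result (Theorem 2.2). The Poisson representation and the cost bounds behind it are proved in section 3, together with a weighted version (Theorem 3.5). Section 4 treats arbitrary measurable random sets and allows $b=0$ (Theorem 4.1). Two standard tools are recalled in the appendix.

## 2 Exact uncensoring at the optimal rate

We need one regularity condition on the censoring sets. For a function $0\le w\le\pi$ it reads as follows.

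**$(R_w)$** For every $\varepsilon>0$, the space $\mathcal T$ has a finite cover by measurable sets $B$ such that $G\{z:z\cap B\ne\emptyset\}\le1-w(t)+\varepsilon$ for all $t\in B$.

The main theorem uses only the constant function $w=b$.

**Lemma 2.1** *Let $0\le w\le\pi$. Then $(R_w)$ holds in each of the following cases.*

*a) $\mathcal T$ is a compact metric space, the sets $z$ are closed, and $w$ is continuous.*

*b) $\mathcal T=[0,1]$ and each $z$ is a finite union of intervals of any type.*

**Proof:** a) As an open ball $B$ shrinks to its centre $t$, the set $\{z:z\cap B\neq\emptyset\}$ decreases to $\{z:t\in z\}$. So each $t$ is the centre of a ball with the required property. Take a finite subcover.

b) Choose $k$ such that the sets with more than $k$ components have $G$-mass at most $\varepsilon/2$. Counting the endpoints of the other sets and integrating with respect to $G$ gives a finite measure. Cut $[0,1]$ into finitely many points and open intervals, each interval having measure at most $\varepsilon/2$. If $z$ meets such an interval $B$ but misses a point $t\in B$, then $z$ has an endpoint in $B$. These sets have $G$-mass at most $\varepsilon$. □

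The procedure is built from copies of one device, which we call a *unit*. A unit has its own observations and its own standard exponential variables. It may also ask for *inputs* from $\mathcal T$. It maintains a *profile* $H:\mathcal T\to\mathbb R$, initially $0$.

A *move* with set $V\subset\mathcal T$ and value $u\in\mathcal T$ draws a new exponential variable $\xi$ and replaces $H$ by $H+\xi1_V$. If $u\in V$, it then records the point $(u,H(u))$. We call $u$ the mark and $H(u)$ the height of this point.

In each *round* the unit reads one observation $Y$ and acts as follows.

1. If $Y$ is a point, it makes one move with set $\mathcal T$ and value $Y$.
2. If $Y$ is a set $z$, it takes inputs $u_1,\dots,u_\kappa$ up to and including the first one in $z$. It makes one move with set $\mathcal T$ and value $u_\kappa$. It then makes $\kappa$ moves with set $z^c$ and values $u_1,\dots,u_\kappa$.
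3. It releases all recorded points not yet released whose heights lie in $(0,\inf_tH(t)]$. Their marks, in order of height, are its next outputs.

The *recycling procedure* is an infinite chain of units $1,2,\dots$, in which the inputs of unit $i$ are the outputs of unit $i+1$. A unit performs a round only when it is asked for an output and has none in store. The outputs of unit 1 are the outputs of the procedure. In an actual run each round reads the next unused observation. In law this is the same as giving the units independent sequences of observations.

The idea is that a round consumes $M$ inputs on average and, in the long run, produces $M+b$ outputs. The demand therefore shrinks along the chain. We will see that it dies out, so that no uncensored input is ever needed.

For fixed $G$, call a family $\mathcal P$ of laws *uniform* if
$$\lim_{\eta\downarrow0}\ \sup_{F\in\mathcal P}G\{z:F(z)<\eta\}=0 .$$
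A single law is a uniform family. So is $\{F:F\ge c_0\mu\}$ if $c_0>0$ and $\mu(z)>0$ for $G$-a.e. $z$. This covers the densities bounded away from zero that Döhler and Rüschendorf consider.

**Theorem 2.2 (Optimal exact uncensoring.)**

*a) Suppose that $b>0$ and that $(R_b)$ holds. Then the recycling procedure is exact at $(F,G)$, all $\mathbb EN_m$ are finite, and*
$$\mathbb E\left|\frac{N_m}m-\frac1b\right|\to0 .\tag{2.1}$$
*The convergence is uniform over every uniform family.*

*b) Let $G$ be arbitrary and let $F$ have no atoms. Consider any procedures, possibly depending on $m$ and $G$, that are exact at $((1-\theta)F+\theta\delta_t,G)$ for all $t\in\mathcal T$ and $0\le\theta<1$. Then under $(F,G)$*
$$P(N_m\le m/c)\to0\qquad\text{for every }c>b.\tag{2.2}$$

**Proof:** We use Propositions 3.1 and 3.2 and Lemma 3.4, which are proved in section 3.

*Step 1: chains of finite length.* Fix $m$ and $0<\varepsilon<b/2$. Keep only units $1,\dots,g$, and feed unit $g$ with an independent iid sequence of law $F$. By Proposition 3.1 and backward induction, the outputs of every unit $i$ are iid with law $F$. They are independent of the observations and exponential variables of units $1,\dots,i-1$.

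Ask unit 1 for $m$ outputs. Let $D_i$ be the number of outputs taken from unit $i$, and let $\nu_i$ be its number of rounds. Thus $D_1=m$, and $D_{i+1}$ is the number of inputs taken by unit $i$, also for $i=g$. Put $p_i=P(D_i>0)$. Proposition 3.2 applies successively to $i=1,\dots,g$. For every $q\in\mathbb N$ it gives
$$\mathbb ED_{i+1}=M\,\mathbb E\nu_i<\infty,\qquad (M+b-\varepsilon)\,\mathbb E\nu_i\le\mathbb ED_i+Cp_i,\tag{2.3}$$
$$p_i-p_{i+1}\ge b^qP(1\le D_i\le q)\ge b^q\left(p_i-\frac{\mathbb ED_i}q\right).\tag{2.4}$$

Write $R=\sum_{i\le g}\mathbb E\nu_i$ and $p=\sum_{i\le g}p_i$. Then $\sum_{i\le g}\mathbb ED_i\le m+MR$. Summing (2.3) and (2.4) over $i$ yields
$$(b-\varepsilon)R\le m+Cp,\qquad p\le b^{-q}+\frac{m+MR}q .$$
Choose $q\ge C(1+M)/\varepsilon$. We obtain
$$R\le\frac{(1+\varepsilon)m+Cb^{-q}}{b-2\varepsilon}.\tag{2.5}$$
So $R$ and $p$ are bounded independently of $g$. Since the $p_i$ decrease, $p_{g+1}\le p/g\to0$ as $g\to\infty$.

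*Step 2: the infinite chain.* Run the finite and the infinite chain with the same variables in units $1,\dots,g$. The event $\{D_{g+1}=0\}$ says that the infinite chain delivers $m$ outputs without calling unit $g+1$. On this event the two chains act identically. These events increase with $g$, and their probabilities tend to one.

Hence $N_m<\infty$ a.s. The law of $(T_1^*,\dots,T_m^*)$ is within total variation distance $p_{g+1}$ of $F^m$ for every $g$, so it equals $F^m$. By monotone convergence, $\mathbb EN_m$ is at most the right side of (2.5). As $\varepsilon$ is arbitrary,
$$\limsup_{m\to\infty}\ \sup_{F\in\mathcal P}\ \mathbb EN_m/m\le1/b\tag{2.6}$$
for every uniform family $\mathcal P$.

*Step 3: the lower bound.* Choose $t$ and $c'$ with $\pi(t)<c'<c$. Put $n=\lfloor m/c\rfloor$ and $\theta=\lambda/n$, where $\lambda>0$ is fixed. Let $A$ be the event that $N_m\le n$ and none of the first $m$ outputs equals $t$.

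Under $F$ we have $P(A)=P(N_m\le n)$. Under $(1-\theta)F+\theta\delta_t$, exactness bounds the probability of $A$ by $(1-\theta)^m\le e^{-\lambda c}$. Lemma 3.4 therefore gives
$$P(N_m\le n)\le e^{-\lambda(c-c')}+o(1).$$
Since $\lambda$ is arbitrary, (2.2) follows, uniformly over uniform families of atomless laws.

For the recycling procedure, (2.2) also holds if $F$ has atoms. Indeed, attach an independent uniform label to $T$ and replace $z$ by $z\times[0,1]$. This changes neither $\pi$, nor $F(z)$, nor the law of $N_m$. So the negative part of $N_m/m-1/b$ tends to zero in mean. Together with (2.6) this proves (2.1). □

By Theorem 2.2, every finite-sample guarantee for iid data has a counterpart for censored data with finite expected sample size. Examples are unbiased estimators of $\int f\,dF$, exact Kolmogorov confidence bands, and exact permutation tests for two samples with different unknown censoring laws. For a fixed sample size we obtain a sharp threshold.

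**Corollary 2.3 (Comparison of experiments.)** *Suppose that $b>0$ and that $(R_b)$ holds. Let $\mu$ be an atomless law with $\mu(z)>0$ for $G$-a.e. $z$, and let $\mathcal P=\{F:F\ge c_0\mu\}$ with $0<c_0<1$. Let $m=m_n\to\infty$.*

*a) If $\limsup m/n<b$, then a Markov kernel not depending on $(F,G)$ maps $n$ observations to $m$ points whose joint law has total variation distance $o(1)$ from $F^m$, uniformly over $\mathcal P$.*

*b) If $\liminf m/n>b$, then no kernels have this property, even if they depend on $G$.*

**Proof:** a) Stop the recycling procedure when the $n$ observations are used up, and fill in missing outputs arbitrarily. The error is at most $P(N_m>n)$, which tends to zero uniformly by (2.1).

b) Choose $\pi(t)<c'<c<\liminf m/n$, and let $A$ be the event that no output equals $t$. It would have probability $1-o(1)$ under $\mu$, and at most $e^{-c}+o(1)$ under $(1-1/n)\mu+\delta_t/n$. This contradicts Lemma 3.4. □

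In particular, any rate of convergence in probability that holds uniformly over a subfamily of $\mathcal P$ for uncensored data also holds for censored data. This includes adaptive rates for densities and, under stratified censoring, for conditional densities.

## 3 A Poisson representation and its consequences

The marks recorded by a unit are dependent on its profile, because the imputed value $u_\kappa$ lies in the set $z$ that directs the next moves. The following result shows that ordering them by height removes this dependence. For later use we allow a nonzero initial profile.

**Proposition 3.1** *Let a unit start from a bounded measurable profile $H_0\le0$. Let its inputs be iid with law $F$ and independent of its own variables. Then the recorded points form a Poisson process with intensity $F(dt)\,dh$ on $\{(t,h):h>H_0(t)\}$.*

*The outputs are iid with law $F$. They are independent of their heights $h_1<h_2<\cdots$, which form a unit rate Poisson process.*

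**Proof:** The rounds are iid. The value $S$ of the first move of a round has law $F$, since
$$P(S\in A)=\int_A\pi\,dF+\int\frac{F(A\cap z)}{F(z)}\,F(z)\,G(dz)=F(A).\tag{3.1}$$
Given $Y=z$, the accepted input $S=u_\kappa$ is independent of $(\kappa,u_1,\dots,u_{\kappa-1})$.

Define a filtration along the moves. At the first move of a round, reveal $Y$, $S$ and the exponential variable. At each later move, reveal the exponential variable and whether the value lies in $z^c$. If it does, reveal the value too. The set $V$ of the next move is then known in advance. By the preceding paragraph, conditionally on the past, the move records a mark in $dt$ with probability $1_V(t)F(dt)$ and records nothing with probability $1-F(V)$. Its exponential variable is independent of this outcome.

Let $\varphi\ge0$ be measurable on $\mathcal T\times\mathbb R$ and vanish above some height. Put
$$\Phi(H)=\int\!\!\int_{H_0(t)}^{H(t)}\bigl(1-e^{-\varphi(t,h)}\bigr)\,dh\,F(dt),\qquad \mathcal L=\exp\Bigl(\Phi(H)-\sum_{(t,h)\text{ recorded}}\varphi(t,h)\Bigr).$$
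Both quantities are bounded by constants. For a move with set $V$ from the profile $H$, write
$$\rho(r)=\int_V\bigl(1-e^{-\varphi(t,H(t)+r)}\bigr)F(dt),\qquad Q(r)=\int_0^r\rho=\Phi(H+r1_V)-\Phi(H).$$
The move multiplies $\mathcal L$ by a factor with conditional mean
$$\int_0^\infty e^{-r}\,(1-\rho(r))\,e^{Q(r)}\,dr=\Bigl[-e^{-r+Q(r)}\Bigr]_0^\infty=1 .$$
So $\mathcal L$ is a bounded martingale.

The first move of each round raises the whole profile, so $\inf H\to\infty$ a.s. Bounded convergence gives
$$\mathbb E\exp\Bigl(-\sum\varphi(t,h)\Bigr)=\exp(-\Phi(\infty)),$$
where the sum runs over all points ever recorded. By Lemma 5.2 these points form the stated Poisson process.

A point recorded in the future lies above the present profile. Hence, after each round, the released points are precisely the points of this process with heights in $(0,\inf H]$. The remaining assertions follow from Lemma 5.2. □

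We next bound the work of a unit whose user decides adaptively how many outputs to take. Let $H_0=0$, and let the inputs be as in Proposition 3.1. Let $W$ be a random element independent of the unit and its inputs. A *demand* is an $\mathbb N_0$-valued variable $D$ with $\mathbb ED<\infty$ such that $\{D\ge l\}$ is determined by $W$ and the first $l-1$ outputs. Let $\nu$ be the number of rounds needed to release $D$ outputs, and let $K$ be the number of inputs taken in these rounds.

**Proposition 3.2** *Suppose that $(R_b)$ holds and $0<\varepsilon<b$. There is a constant $C$, the same for all laws in a given uniform family, such that for every demand and every $q\in\mathbb N$*
$$\mathbb EK=M\,\mathbb E\nu,\tag{3.2}$$
$$(M+b-\varepsilon)\,\mathbb E\nu\le\mathbb ED+C\,P(D>0),\tag{3.3}$$
$$P(D>0,\ K=0)\ge b^q\,P(1\le D\le q).\tag{3.4}$$

The proof uses the following lower bound on the growth of the profile.

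**Lemma 3.3** *Under the assumptions of Proposition 3.2 there are $k\in\mathbb N$ and $C<\infty$ with the following property. A block of $k$ rounds raises $H$ everywhere by at least $\Gamma$, where $\Gamma$ is a function of these rounds with*
$$0\le\Gamma\le C,\qquad\mathbb E\Gamma\ge k(M+b-\varepsilon).$$

**Proof:** Let $\xi$ be the exponential variable of the first move of a round, and let $\tau$ be the sum of the others. If $Y$ is a point, then $\tau=0$. If $Y=z$, the round raises $H$ by $\xi+\tau1_{z^c}$. In this case $\tau$ is a geometric sum of exponential variables, so it is exponential with rate $F(z)$.

Take a cover $B_1,\dots,B_r$ from $(R_b)$ with $\varepsilon/3$ in place of $\varepsilon$. For $L>0$, the increase of $H$ on $B_i$ is at least
$$e_i=\xi\wedge L+(\tau\wedge L)\,1\{Y\text{ is a set disjoint from }B_i\}.$$
By (1.1),
$$\begin{aligned}\mathbb Ee_i&=1-e^{-L}+\int_{\{z\cap B_i=\emptyset\}}\bigl(1-e^{-LF(z)}\bigr)G(dz)\\&\ge M+b-\frac\varepsilon3-e^{-L}-\int e^{-LF(z)}G(dz).\end{aligned}\tag{3.5}$$
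For large $L$ this is at least $M+b-2\varepsilon/3$ throughout the uniform family.

Sum each $e_i$ over the $k$ rounds, and let $\Gamma$ be the smallest of the $r$ sums. Since $0\le e_i\le2L$, each sum has standard deviation at most $L\sqrt k$. Therefore $\mathbb E\Gamma\ge k(M+b-2\varepsilon/3)-rL\sqrt k$. Take $k$ large and $C=2kL$. □

**Proof of Proposition 3.2:** The event $\{\nu\ge j\}$ says that $D$ exceeds the number of outputs of the first $j-1$ rounds. It is determined by $W$ and these rounds. A round takes on average $\int F(z)^{-1}F(z)\,G(dz)=M$ inputs. So (3.2) is Wald's identity (Lemma 5.1).

Let $\Gamma_1,\Gamma_2,\dots$ belong to the successive blocks of $k$ rounds, and put $\nu'=\lceil\nu/k\rceil$. If $D>0$, fewer than $D$ outputs have been released after $\nu'-1$ blocks. At that time $\inf H<h_D$. With $h_0=0$ we get
$$\sum_{l\le\nu'}\Gamma_l\le h_D+C\,1\{D>0\}.$$
The event $\{\nu'\ge l\}$ is independent of $\Gamma_l$. So the left side has mean $\mathbb E\Gamma\,\mathbb E\nu'\ge(M+b-\varepsilon)\mathbb E\nu$. The demand is a function of $W$ and the outputs, and these are jointly independent of the heights. Hence $\mathbb Eh_D=\mathbb ED$, and (3.3) follows.

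Finally, write $1\{1\le D\le q\}=\chi(W,t_1,\dots,t_q)$, where $t_1,\dots,t_q$ are the first $q$ outputs. If the first $q$ observations are points, the profile stays constant in $t$ during these rounds. Each of these observations is then released at once, and no input is taken. Consequently
$$P(D>0,K=0)\ge\int\mathbb E\chi(W,t_1,\dots,t_q)\prod_{j\le q}\pi(t_j)F(dt_j)\ge b^qP(1\le D\le q).$$
The last step uses that the outputs are iid with law $F$ and independent of $W$. □

The lower bounds rest on a change of measure. It does not require $(R_b)$.

**Lemma 3.4** *Fix $t\in\mathcal T$, $c>\pi(t)$ and $\lambda>0$. Let $P_\theta$ refer to $((1-\theta)F+\theta\delta_t,G)$ with $\theta=\lambda/n$. For events $A$ determined by $Y_1,\dots,Y_n$ and independent random numbers,*
$$P_\theta(A)\ge e^{-\lambda c}\bigl(P(A)-o(1)\bigr),$$
*uniformly in $A$ and over uniform families.*

**Proof:** Put $\psi(z)=1_z(t)1\{F(z)\ge\eta\}/F(z)$ for sets, and $\psi=0$ for points. By (1.1), the law of one observation under $P_\theta$ is at least $(1-\theta)(1+\theta\psi)$ times its law under $P$. Also $0\le\psi\le1/\eta$ and
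$$\mathbb E\psi(Y)\ge1-\pi(t)-G\{z:F(z)<\eta\}.$$
For small $\eta$ this exceeds $1-c$ by a fixed amount. Now
$$\sum_{j\le n}\log\bigl[(1-\theta)(1+\theta\psi(Y_j))\bigr]=-\lambda+\frac\lambda n\sum_{j\le n}\psi(Y_j)+O(1/n).$$
By Chebyshev's inequality, this is at least $-\lambda c$ outside an event of $P$-probability $o(1)$. □

An iid sample is limited by the smallest value of $\pi$. The same construction recovers the additional information at points where $\pi$ is larger. It replaces the unknown censoring by a known thinning, and the attainable thinning functions are bounded precisely by $\pi$.

**Theorem 3.5 (Prescribed weights.)** *Suppose that $b>0$ and that $(R_b)$ holds. Let $w:\mathcal T\to[0,1]$ be measurable, and fix $g\in\mathbb N$.*

*a) A procedure using only $n$, $w$ and $g$ outputs an exact Poisson process with intensity $nw\,dF$. If $w\le\pi$ and $(R_w)$ holds, it reads at most $n(1+M/(gb))+o_P(n)$ observations.*

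*b) Suppose that $w(t)>c\,\pi(t)$ for some $c>0$ and some $t$ with $F\{t\}=0$. Any procedure that is exact in the sense of a) at all laws $(1-\theta)F+\theta\delta_t$, $0\le\theta<1$, stops within $cn$ observations with probability $o(1)$ under $F$.*

**Proof:** a) Use a chain of $g$ units with initial profile $H_0=-(n/g)w$, and feed unit $g$ by the recycling procedure. Run units $1,\dots,g$ in turn, each until $\inf H\ge0$. Output the marks of all their points of height at most zero.

By Proposition 3.1, the contribution of unit $i$ is Poisson with intensity $(n/g)w\,dF$. It is independent of the sequence released by unit $i$, and hence of the contributions of units $1,\dots,i-1$. So the union has the required law.

To bound the cost, apply the law of large numbers to the variables $e_i$ in (3.5), now with covers from $(R_w)$. After $\lceil n/g\rceil$ rounds, a unit has $\inf H\ge Mn/g-o_P(n)$. By $(R_b)$, a further $\lceil\varepsilon n/g\rceil$ rounds add at least $(M+b)\varepsilon n/g-o_P(n)$.

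Let $k$ be the total number of these rounds. In them the unit takes $kM+o_P(n)$ inputs and releases at least $kM+\varepsilon bn/g-o_P(n)$ outputs. So, with probability tending to one, no unit needs more than $k$ rounds. By Theorem 2.2, the inputs of unit $g$ then cost at most $kM/b+o_P(n)$ observations. The total is at most $(1+\varepsilon)n(1+M/(gb))+o_P(n)$, and $\varepsilon>0$ is arbitrary.

b) Put $n'=\lfloor cn\rfloor$ and $\theta=\lambda/n'$. Under $P_\theta$, the output avoids $t$ with probability $e^{-n\theta w(t)}\le e^{-\lambda w(t)/c}$. Since $w(t)/c>\pi(t)$, the argument of Step 3 in the proof of Theorem 2.2 applies with $n'$ observations. □

## 4 Arbitrary measurable censoring sets

Döhler and Rüschendorf impose neither regularity on the random set nor a lower bound on $\pi$. We now treat this generality, so we assume only $M\le1$. Every point of $\{\pi=0\}$ then belongs to $G$-almost all sets. Mass can therefore be moved within $\{\pi=0\}$ without changing (1.1). Unless this set is a single point, identifiability thus requires $\pi>0$ $F$-a.e. This condition turns out to be enough for exact uncensoring.

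The *stack procedure* starts with an empty stack and reads the observations in order.

1. If the observation is a set, put it on top of the stack.
2. If it is a point $t$, remove sets from the top as long as the top set contains $t$. If the stack is then empty, output $t$. Otherwise discard $t$.

**Theorem 4.1 (Exact uncensoring without regularity.)** *Let $M\le1$ and $\pi>0$ $F$-a.e. Then the stack procedure is exact at $(F,G)$. If $J=\int\pi^{-1}dF<\infty$, then for all $m,n\in\mathbb N$*
$$P(N_m>n)\le3m\sqrt{J/n}.\tag{4.1}$$

**Proof:** The procedure starts afresh after each output. It suffices to study $N=N_1$ and the first output $S$. If $Y_1$ is a point, then $S=Y_1$. If $Y_1=z$, the part of the stack above $z$ runs independent copies of the procedure until one of them returns a point of $z$, and this point is $S$.

For $0<s\le1$, the measure $\phi_s(A)=\mathbb E[s^N;\,N<\infty,\,S\in A]$ therefore satisfies
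$$\phi_s(A)=s\int_A\pi\,dF+s\int F(z)\,\phi_s(A\cap z)\sum_{k\ge0}\phi_s(z^c)^k\,G(dz).\tag{4.2}$$
For $s=1$, the right side defines a monotone map $\Psi$ on measures, and $\Psi(F)=F$ by (3.1). The measures $\phi^{(n)}=P(N\le n,S\in\cdot)$ satisfy $\phi^{(0)}=0$ and $\phi^{(n+1)}\le\Psi(\phi^{(n)})$. By induction $\phi_s\le\phi_1\le F$.

Write $d\phi_s=u\,dF$ with $0\le u\le1$, and put $v(z)=sF(z)/(1-\phi_s(z^c))\in[0,1]$. Then (4.2) and the definition of $v$ give, almost everywhere,
$$u(t)\Bigl(1-\int_{\{z\ni t\}}v\,dG\Bigr)=s\pi(t),\qquad v(z)\Bigl(1-\int_{z^c}u\,dF\Bigr)=sF(z).\tag{4.3}$$
Integrate the first equation with respect to $F$ and the second with respect to $G$, and add. The two double integrals run over $\{t\in z\}$ and $\{t\notin z\}$, so their sum is $\int u\,dF\int v\,dG$. The right sides add up to $s$. With $x=1-\int u\,dF$ and $y=1-\int v\,dG$ we obtain the factorization
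$$xy=1-s.\tag{4.4}$$

Since $M\le1$, we have $y\ge\int(1-v)\,dG\ge0$. The first bracket in (4.3) equals $\pi(t)+\int_{\{z\ni t\}}(1-v)\,dG$, which is at most $\pi(t)+y$. Hence
$$u\ge\frac{s\pi}{\pi+y}\ge s-\frac y\pi\qquad F\text{-a.e.}\tag{4.5}$$
For $s=1$, (4.4) says that $x=0$ or $y=0$. If $y=0$, then (4.5) gives $u=1$ a.e., so $x=0$ in either case. Thus $\phi_1=F$, which proves exactness.

For $s<1$, integrating (4.5) gives $x\le1-s+Jy$. Multiply by $x$ and use (4.4), $x\le1$ and $J\ge1$. This yields $x^2\le2J(1-s)$. With $s=e^{-1/n}$ we conclude that
$$(1-e^{-1})\,P(N_m>n)\le1-\mathbb Es^{N_m}=1-(1-x)^m\le m\sqrt{2J/n},$$
and (4.1) follows. □

The cost in (4.1) is of order $m^2$. In this generality the order is optimal, even at a model with $\pi\equiv1/2$.

**Proposition 4.2** *On $\mathcal T=[0,1]$ there is a pair $(F,G)$ with $F$ uniform, $M=1$ and $\pi\equiv1/2$ that has the following property. If a procedure is exact at all pairs with $M\le1$ and $b>0$, then under $(F,G)$*
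$$P(N_m\le n)\le e^{-\theta m}+\theta\sqrt n\qquad\text{for all }0<\theta<1.$$
*In particular, $P(N_m\le n)\to0$ if $n=o(m^2)$.*

**Proof:** Let $E=\{t_1,t_2,\dots\}$ be an infinite subset of $[0,1]$. Let $I$ be one of the two halves of $[0,1]$, chosen at random, and let $\beta_1,\beta_2,\dots$ be independent fair $\{0,1\}$-valued variables. Let $G$ be the law of
$$Z=(I\setminus E)\cup\{t_l:\beta_l=1\}.$$
Let $A$ be the event that $N_m\le n$ and none of the first $m$ outputs lies in $E$. Then $P(A)=P(N_m\le n)$.

Now replace $F$ by $(1-\theta)F+\theta\delta_{t_l}$, and raise $P(\beta_l=1)$ to some $\gamma<1$. The procedure is exact at this pair, so $A$ has probability at most $e^{-\theta m}$. As $\gamma\uparrow1$, the law of one observation converges in total variation to a law $P_l$. Hence $P_l^n(A)\le e^{-\theta m}$.

Under $P_l$, the observation is a uniform point with probability $(1-\theta)/2$. Otherwise it is a set with law $G(\cdot\mid\beta_l=1)$. Let $Q$ be the same law with $G$ in place of $G(\cdot\mid\beta_l=1)$. The density of $P_l^n$ with respect to $Q^n$ is the product of the factors $2\beta_l$ over the censored observations. Given which observations are censored, these densities are iid in $l$, bounded by $2^n$, and have mean one. Their averages over $l\le r$ therefore tend to one in $L^1(Q^n)$ as $r\to\infty$. It follows that $Q^n(A)\le e^{-\theta m}$.

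The law $Q$ differs from the law of an observation under $(F,G)$ only in the probability of censoring, which is $(1+\theta)/2$ instead of $1/2$. The Kullback–Leibler distance is at most $\theta^2$. Pinsker's inequality gives $P(A)\le Q^n(A)+\theta\sqrt n$. For the last assertion take $\theta=\lambda/m$ with $\lambda$ large. □

**Remark 4.3** a) Some restriction on how the censoring depends on covariates is necessary. The following argument adapts an idea of Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$ and always observed, let $Z\in\{\emptyset,[0,1]\}$, and let $T$ be conditionally uniform on each half of $[0,1]$. Cut the covariate space into $r$ equal cells with independent fair signs $\sigma_l$. On cell $l$ put
$$P(Z=\emptyset\mid X)=P(T\le1/2\mid X)=1/2+\sigma_l/4 .$$
If $n$ observations fall in distinct cells, their law averaged over the signs agrees with that of the model with the constant values $P(Z=\emptyset\mid X)=1/2$ and $P(T\le1/2\mid X)=5/8$.

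Exactness in the constant model gives $P(N_1\le n,\,T_1^*\le1/2)>9/16$ for some $n$. Exactness in the models with signs bounds the average of the same probability by $1/2$. Letting $r\to\infty$ gives a contradiction. So no procedure is exact under unrestricted covariate-dependent censoring, and rates of convergence in that setting have to be obtained by other means.

b) The additive constant in (2.5) is large, and we have not tried to optimize it. The optimal second-order term of $\mathbb EN_m$ remains open.

## 5 Appendix: Two standard results

**Lemma 5.1 (Wald's identity)** *Let $X_1,X_2,\dots$ be nonnegative with a common mean. Let $\nu$ be $\mathbb N_0$-valued, with $\{\nu\ge j\}$ independent of $X_j$ for each $j$. Then $\mathbb E\sum_{j\le\nu}X_j=\mathbb E\nu\,\mathbb EX_1$.*

**Proof:** Sum $\mathbb E[X_j;\nu\ge j]=\mathbb EX_1\,P(\nu\ge j)$ over $j$. □

**Lemma 5.2 (Poisson processes)** *Let $H_0\le0$ be bounded and measurable. Let $\mu$ be the restriction of $F(dt)\,dh$ to $\{h>H_0(t)\}$, and let $\Pi$ be a point process on this set.*

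*a) $\Pi$ is Poisson with intensity $\mu$ if*
$$\mathbb E\exp\Bigl(-\int\varphi\,d\Pi\Bigr)=\exp\Bigl(-\int(1-e^{-\varphi})\,d\mu\Bigr)$$
*for all measurable $\varphi\ge0$ that vanish above some height.*

*b) In that case the parts of $\Pi$ in $\{h\le0\}$ and $\{h>0\}$ are independent. The positive heights form a unit rate Poisson process. Their marks, in order of height, are iid with law $F$ and independent of the heights.*

**Proof:** See Last and Penrose (2018, Chapters 3 and 5). The restriction on $\varphi$ is removed by monotone convergence. □

## References

Canonne, C. L., T. Gouleakis, and R. Rubinfeld (2018). Sampling correctors. *SIAM Journal on Computing 47*. arXiv:1504.06544.

Döhler, S. and L. Rüschendorf (2002). A consistency result in general censoring models. Preprint, Universität Freiburg.

Efron, B. (1967). The two sample problem with censored data. In *Proceedings of the Fifth Berkeley Symposium*, Volume 4, 831–853.

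Fotakis, D., A. Kalavasis, V. Kontonis, and C. Tzamos (2021). Efficient algorithms for learning from coarse labels. In *Conference on Learning Theory*. arXiv:2108.09805.

Fotakis, D., A. Kalavasis, and C. Tzamos (2022). Perfect sampling from pairwise comparisons. In *Advances in Neural Information Processing Systems 35*. arXiv:2211.12868.

Gu, M. G. and C.-H. Zhang (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Annals of Statistics 21*, 611–624.

Heitjan, D. F. and D. B. Rubin (1991). Ignorability and coarse data. *Annals of Statistics 19*, 2244–2253.

Huber, M. (2016). *Perfect Simulation.* Chapman & Hall/CRC.

Jammalamadaka, S. R. and V. Mangalam (2003). Nonparametric estimation for middle-censored data. *Journal of Nonparametric Statistics 15*, 253–265.

Keane, M. S. and G. L. O'Brien (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation 4*, 213–219.

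Last, G. and M. Penrose (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Mossel, E. and Y. Peres (2005). New coins from old: computing with unknown bias. *Combinatorica 25*, 707–724.

Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. *Annals of Statistics 20*, 590–597.

Popov, S. and A. Teixeira (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society 17*, 2545–2593.

Propp, J. G. and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms 9*, 223–252.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine 16*, 285–319.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B 38*, 290–295.

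van der Laan, M. J. and R. D. Gill (1999). Efficiency of NPMLE in nonparametric missing data models. *Mathematical Methods of Statistics 8*, 251–276.
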